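# It All Depends on the Tree: Sharp Prediction Rates for Relative-Shift Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative-shift regression takes compositions as predictors and aggregates taxa along a taxonomic tree through one of three penalties, *Node* $\ell_1$, *Child* $\ell_2$ and *Descendant* $\ell_2$. Li, Li and Chen bounded the prediction error of all three estimators at the rate $\{\log|I(T)|/n\}^{1/2}$, where $|I(T)|$ counts the internal nodes. Under the same assumptions, we remove the logarithm and obtain a bound that reflects the shape of the tree. For every full tree and each penalty, it matches the minimax risk over the penalty ball, under the least favorable compositional design, up to an absolute constant. The rates range from $n^{-1/2}$ to $n^{-3/4}$. We also settle their question of whether *Descendant* $\ell_2$ attains the order they proved for the other two penalties under equi-sparsity. It does when every node has $O(\sqrt n)$ children. Without a restriction on the tree it can be inconsistent for every tuning parameter while the other two are consistent. An explicit choice of weights restores that order on all full trees.

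## 1 Introduction

Microbiome studies record the relative abundances of many taxa in comparatively few subjects. The abundances sum to one, many are zero, and the taxa are organized in a taxonomic tree. Li, Li and Chen (2020) proposed to regress an outcome directly on such compositions and to merge related taxa by penalization. Their method builds on the tree parameterization of Yan and Bien (2021), which Bien et al. (2021) applied to log-contrast models. Since rare taxa produce nearly empty columns, guarantees that need no eigenvalue condition are especially useful here.

Theorem 1 of Li, Li and Chen (2020) is such a guarantee. For each of their three penalties, it bounds the mean squared prediction error, with probability $1-\delta$, by a multiple of
$$
\lambda\|\beta^*\|_T\qquad\text{for}\qquad \lambda\ge 2\sqrt2\,\sigma\sqrt{\log|I(T)|/(\delta n)},\tag{1}
$$
where $\|\beta^*\|_T$ is the smallest penalty of a representation of the true coefficient. If $\beta^*$ is bounded and constant on $s$ branches, this gives the order $s\sqrt{\log(p)/n}$ for *Node* $\ell_1$ and *Child* $\ell_2$. They left open whether the same holds for *Descendant* $\ell_2$, the penalty used in their data analysis.

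Later work has mostly addressed other models. Chen et al. (2024) gave a prediction bound for the aggregation of rare binary features. Li and Wang (2026) and Corillon, Smeekes and Wilms (2026) treated measurement error and time series, respectively, under compatibility conditions. Xu and Hu (2026) proved posterior consistency for mixtures of relative-shift regressions. We know of no published improvement of (1) under its own assumptions, and no answer to the open question.

There are reasons to expect faster rates. Total variation denoising has the rate $n^{-2/3}$ on the line (Mammen and van de Geer, 1997), and this rate is attainable on general graphs (Madrid Padilla et al., 2016). Correlated columns allow the lasso to use a smaller tuning parameter (van de Geer and Lederer, 2011; Dalalyan, Hebiri and Lederer, 2017). These results suggest the exponent $2/3$ for *Node* $\ell_1$. They do not cover the group penalties, for which the exponent turns out to depend on the tree.

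In this paper, we determine that dependence. A single sequence $\Phi(k)$, the cost of placing unit mass on each of $k$ disjoint downward paths, determines the minimax rate for every full tree and each of the three penalties. The original estimators attain this rate with no logarithmic loss. We then find the worst-case error of *Descendant* $\ell_2$ under equi-sparsity, which answers the open question. Characterizations in a similar spirit were obtained by Lifshits and Linde (2010) for the entropy of summation operators on trees and by Wang (2026) for denoising flows on trees. Neither concerns these penalties or a general design.

## 2 Relative-Shift Model and Tree-Guided Regularization

Let $T$ be a tree with root $r$, internal nodes $I(T)$ and leaves $L(T)=\{1,\dots,p\}$, $p\ge2$. Put $T_{-r}=T\setminus\{r\}$. We write $T_v$ for the subtree rooted at $v$ and $\mathrm{Lev}_i(v)$ for the set of nodes $i$ levels below $v$, with $\mathrm{Lev}_0(v)=\{v\}$. The *height* $h$ of $T$ is the largest depth of a node, and its *degree* $d$ is the largest number of children. The Euclidean norm is $\|\cdot\|$. The vector $\gamma_S$ agrees with $\gamma$ on $S$ and vanishes elsewhere. The symbols $\preceq$ and $\asymp$ hide absolute constants only.

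The model is $y=X\beta^*+\varepsilon$ with a fixed design $X\in\mathbb R^{n\times p}$, and the loss is
$$
\mathrm{PE}(\beta)=n^{-1}\|X\beta-X\beta^*\|^2 .
$$
Each $u\in T_{-r}$ carries a coefficient $\gamma_u$, and $\beta=A\gamma$ with $A_{ju}=1\{j\in L(T_u)\}$. As in the theory of Li, Li and Chen (2020), the root coefficient is zero and the penalties have unit weights:
$$
\mathcal P(\gamma)=
\begin{cases}
\sum_{u\in T_{-r}}|\gamma_u| & \textit{Node }\ell_1,\\
\sum_{u\in I(T)}\|\gamma_{\mathrm{Child}(u)}\| & \textit{Child }\ell_2,\\
\sum_{u\in I(T)}\|\gamma_{\mathrm{Descendant}(u)}\| & \textit{Descendant }\ell_2.
\end{cases}
$$
Set $\|\beta\|_T=\min\{\mathcal P(\gamma):A\gamma=\beta\}$. The estimator is $\hat\beta_\lambda=A\hat\gamma$, where $\hat\gamma$ is any minimizer of
$$
\frac1{2n}\|y-XA\gamma\|^2+\lambda\mathcal P(\gamma).\tag{2}
$$

We will use three elementary facts.

* **(F1)** Each penalty is a norm of the form $\sum_G\|\gamma_G\|$, and any two of its groups $G$ are nested or disjoint. It is nondecreasing in each $|\gamma_u|$.
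* **(F2)** If $\gamma^{(1)},\gamma^{(2)},\dots$ have disjoint supports, then $\mathcal P(\sum_l\gamma^{(l)})^2\ge\sum_l\mathcal P(\gamma^{(l)})^2$, by Minkowski's inequality.
* **(F3)** *Node* $\ell_1$ and *Descendant* $\ell_2$ dominate *Child* $\ell_2$, which dominates both $\|\gamma\|_1/\sqrt d$ and $\sum_{i\ge1}\|\gamma_{\mathrm{Lev}_i(r)}\|$.

## 3 Theory

### 3.1 A Unified Prediction Error Bound

We keep the assumptions behind (1). All proofs are in the Appendix.

**Assumption 1.** $\varepsilon\sim N(0,\sigma^2I_n)$.

**Assumption 2.** The entries of $X$ are nonnegative and each row sums to one.

**Definition 1.** A *segment* is a nonempty set of consecutive nodes of $T_{-r}$ on a path from the root to a leaf. For $1\le k\le|T|-1$, let
$$
\Phi(k)=\min\big\{\mathcal P(\gamma):\ \|\gamma_{Q_j}\|_1\ge1\text{ for some pairwise disjoint segments }Q_1,\dots,Q_k\big\}.
$$

Put $m=\min(n,|T|-1)$ and
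$$
\lambda_k=\frac{225\,\sigma}{\Phi(k)}\sqrt{\frac kn}\quad(1\le k\le m),\qquad \lambda_{m+1}=0 .
$$

**Theorem 1.** *Suppose Assumptions 1–2 hold. Let $T$ be any tree, $\mathcal P$ any of the three penalties, and $0<\delta<1$.*

*(a) If $\lambda\ge\sigma\{2+\sqrt{2\log(1/\delta)}\}/\sqrt n$, then with probability at least $1-\delta$,*
$$
\mathrm{PE}(\hat\beta_\lambda)\le4\lambda\|\beta^*\|_T .
$$

*(b) If $1\le k\le m+1$ and $\lambda\ge\lambda_k$, then with probability at least $1-\delta$,*
$$
\mathrm{PE}(\hat\beta_\lambda)\le4\lambda\|\beta^*\|_T+\frac{\sigma^2\{32k+4\log(1/\delta)\}}{n}.
$$

*Both parts remain true, with the same thresholds, if $\mathcal P$ is replaced by a larger norm in (2) and in $\|\cdot\|_T$.*

Part (a) is (1) without the dimension and with $\log(1/\delta)$ in place of $1/\delta$. Part (b) is the main result. At the price of about $k$ free parameters, it lowers the tuning parameter by a factor of order $\Phi(k)/\sqrt k$.

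### 3.2 Optimality on Every Tree

When $\|\beta^*\|_T=V$, the two terms in part (b) balance near
$$
K(V)=\max\big\{k\le m:\ \sqrt k\,\Phi(k)\le V\sqrt n/\sigma\big\},
$$
with $K(V)=0$ if no $k$ qualifies. The balance can be found without knowing $V$. Let $(\tilde k,\tilde\gamma)$ minimize
$$
\frac1{2n}\|y-XA\gamma\|^2+\lambda_k\mathcal P(\gamma)+\frac{35\sigma^2k}{n}\tag{3}
$$
over $\gamma$ and $1\le k\le m+1$, and set $\tilde\beta=A\tilde\gamma$. This is the original estimator at $\lambda=\lambda_{\tilde k}$, tuned by model selection in the spirit of Massart and Meynet (2011).

**Assumption 3.** $T$ is full: every internal node has at least two children.

**Theorem 2.** *Suppose Assumptions 1–2 hold, and let $\mathcal P$ be any of the three penalties.*

*(a) With probability at least $1-\delta$, $\ \mathrm{PE}(\tilde\beta)\preceq\sigma^2\{K(\|\beta^*\|_T)+\log(e/\delta)\}/n$.*

*(b) For every tree satisfying Assumption 3 and every $V\ge\sigma/\sqrt n$,*
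$$
\frac{\sigma^2K(V)}{26\,n}\le\sup_X\inf_{\check\beta}\sup_{\|\beta^*\|_T\le V}\mathbb E\,\mathrm{PE}(\check\beta)\le\sup_X\sup_{\|\beta^*\|_T\le V}\mathbb E\,\mathrm{PE}(\tilde\beta)\preceq\frac{\sigma^2K(V)}{n},
$$
*where $X$ ranges over compositional designs and $\check\beta$ over all estimators.*

The upper bounds also hold, by the same proof, if a positive lower bound on $\Phi$ is used in both $\lambda_k$ and $K$. The next lemma supplies such bounds. A *caterpillar* is a full binary tree with exactly two nodes at each depth $1,\dots,h$.

**Lemma 1.** *For Node $\ell_1$, $\Phi(k)=k$. For the two group penalties,*
$$
\Phi(k)\ge\max\{\sqrt k,\ k/\sqrt d\},
$$
*and this is the order of $\Phi(k)$ on a complete $d$-ary tree. For Child $\ell_2$, $\Phi(k)\le k$. For Descendant $\ell_2$, $\Phi(k)\le k^{3/2}$ on every tree and $\Phi(k)\ge k^{3/2}/12$ on a caterpillar.*

Define
$$
R_d(V)=\min\Big\{\frac{\sigma V}{\sqrt n},\ \Big(\frac{\sigma^2V\sqrt d}{n}\Big)^{2/3}\Big\}.
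$$
Theorem 2 and Lemma 1 give the following minimax rates for $V\ge\sigma/\sqrt n$, each capped at $\sigma^2m/n$.

| Tree | *Node* $\ell_1$ | *Child* $\ell_2$ | *Descendant* $\ell_2$ |
|---|---|---|---|
| Star ($h=1$) | $(\sigma^2V/n)^{2/3}$ | $\sigma V/\sqrt n$ | $\sigma V/\sqrt n$ |
| Complete $d$-ary | $(\sigma^2V/n)^{2/3}$ | $R_d(V)$ | $R_d(V)$ |
| Caterpillar | $(\sigma^2V/n)^{2/3}$ | $(\sigma^2V/n)^{2/3}$ | $\sigma^{3/2}V^{1/2}n^{-3/4}$ |

By Lemma 1, the first and last rows are the extremes over all full trees.

### 3.3 Equi-Sparsity and the *Descendant* $\ell_2$ Penalty

Following Yan and Bien (2021), call $B\subseteq T_{-r}$ an *aggregating set* if the sets $L(T_u)$, $u\in B$, partition the leaves. The root is excluded because its coefficient is fixed.

**Assumption 4.** $\|\beta^*\|_\infty\le M$, and $\beta^*$ is constant on each block of an aggregating set $B^*$ with $|B^*|\le s$.

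**Corollary 1.** *Suppose Assumptions 1–4 hold. With probability at least $1-\delta$, $\mathrm{PE}(\tilde\beta)\preceq R+\sigma^2\log(e/\delta)/n$, where*
$$
R=\begin{cases}
(\sigma^2Ms/n)^{2/3} & \textit{Node }\ell_1,\\
R_d(Ms) & \textit{Child }\ell_2,\\
R_d\big(Ms\sqrt{\min(h,s)}\big) & \textit{Descendant }\ell_2.
\end{cases}
$$

Thus *Descendant* $\ell_2$ attains the order $\sigma Ms/\sqrt n$ on trees of bounded height. With no restriction on the height, its bound is
$$
R_d(Ms^{3/2})=\frac{\sigma Ms}{\sqrt n}\,\min\Big\{\sqrt s,\ \Big(\frac{\sigma d}{M\sqrt n}\Big)^{1/3}\Big\}.\tag{4}
$$
The next theorem shows that no tuning rule improves on (4) in the range where consistency is at issue.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge6$, $d\ge2$ and $t=\min\{R_d(Ms^{3/2}),M^2,\sigma^2\}$, and suppose $nt\ge C\sigma^2$. Then there are a tree of degree at most $d$ with $p\le s+n$, a design and a coefficient $\beta^*$ satisfying Assumptions 2–4 such that, under Assumption 1, the Descendant $\ell_2$ estimator obeys*
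$$
\Pr\Big\{\inf_{\lambda\ge0}\mathrm{PE}(\hat\beta_\lambda)\ge ct\Big\}\ge1-\frac{C\sigma^2}{nt}.
$$

This answers the question of Li, Li and Chen (2020). Fix $\sigma=M=1$. By (4) and Theorem 3, *Descendant* $\ell_2$ attains the order $s/\sqrt n$, uniformly over $s$ and over full trees of degree at most $d$, if and only if $d=O(\sqrt n)$. For $d=n$ and $s=\lceil n^{1/3}\rceil$, its error can stay bounded away from zero even with the best data-dependent $\lambda$. In the same problem $s\sqrt{\log(p)/n}\to0$, and the errors of *Child* $\ell_2$ and *Node* $\ell_1$ are $O(n^{-1/6})$ and $O(n^{-4/9})$.

The failure arises because a coefficient is charged once for each of its ancestors. Weights can offset this. Link every internal node to one child with the largest number of leaves. The resulting maximal chains are the heavy paths of Sleator and Tarjan (1983). Let $i(u)\ge1$ be the position of $u$ on its chain, counted from the top.

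**Corollary 2.** *Suppose Assumptions 1–4 hold. In (2), use the weighted penalty*
$$
\mathcal P_w(\gamma)=\sum_{u\in I(T)}\sqrt{2/i(u)}\;\|\gamma_{\mathrm{Descendant}(u)}\|
$$
*and $\lambda=\sigma\{2+\sqrt{2\log(1/\delta)}\}/\sqrt n$. Then with probability at least $1-\delta$,*
$$
\mathrm{PE}(\hat\beta_\lambda)\preceq\sigma Ms\sqrt{\log(p)\log(e/\delta)/n}.
$$

## 4 Discussion

For compositional designs, tree-guided regularization pays no logarithmic price for the number of taxa. Its accuracy is governed by the shape of the tree through $\Phi$. The three penalties also differ more than their common bound (1) suggests. In particular, *Descendant* $\ell_2$ with unit weights can fail on a tree that combines a long lineage with a node of very high degree.

Several questions remain. First, Theorem 2 concerns penalty balls and the least favorable design. It does not assert minimax optimality for each individual design, or over the smaller class in Assumption 4. Second, rule (3) uses $\sigma$ and $\Phi$, and its constants are conservative. The explicit lower bounds in Lemma 1 suffice for the table and for Corollary 1, but we have not given an efficient way to evaluate $\Phi$ on a general tree. Third, the proof relies on Gaussian inequalities, so other error distributions would need further arguments.

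## Appendix: Proofs of the Theoretical Results

We use four classical results. In the first two, all sets are closed, convex and symmetric about zero, and all Gaussian vectors are centered.

* **Anderson (1955).** If $\mathrm{cov}(\eta)-\mathrm{cov}(\zeta)$ is positive semidefinite, then $\Pr(\zeta\in\mathcal C)\ge\Pr(\eta\in\mathcal C)$.
* **Royen (2014).** $\Pr(\eta\in\mathcal C_1\cap\mathcal C_2)\ge\Pr(\eta\in\mathcal C_1)\Pr(\eta\in\mathcal C_2)$.
* **Gaussian concentration** (Boucheron, Lugosi and Massart, 2013). If $g$ is standard Gaussian and $f$ is 1-Lipschitz, each of the events $\pm\{f(g)-\mathbb Ef(g)\}\ge x$, $x\ge0$, has probability at most $e^{-x^2/2}$.
* **Brownian small balls** (see Chung, 1948). For a standard Brownian motion $B$,
$$
\Pr\Big(\sup_{[0,1]}|B|\le x\Big)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\pi^2/(8x^2)}\ge\frac8{3\pi}e^{-\pi^2/(8x^2)}.
$$

The proof of Theorem 1 bounds the distance from the noise to the dual ball of the penalty. Bellec and Tsybakov (2016) combined concentration with the fact that such a ball has probability at least $1/2$. Here $\lambda$ is smaller, and we work with a set of probability only $e^{-4k}$.

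### A.1 Two Inequalities for the Penalties

Fix $1\le k\le m$. By homogeneity, if $\|\gamma_Q\|_1\ge t$ on each of $k$ disjoint segments $Q$, then
$$
\mathcal P(\gamma)\ge t\,\Phi(k).\tag{5}
$$

**Lemma 2.** *There is a set $S_0\subseteq T_{-r}$ with $|S_0|<k$ such that*
$$
\|\gamma_S\|_1\le96k\,\mathcal P(\gamma)/\Phi(k)
$$
*for every $\gamma$ and every $S\subseteq T_{-r}\setminus S_0$ with $|S|\le k$.*

*Proof.* Put $\tau=\Phi(k)/(2k)$. Let $S_0$ be a largest set with $|S_0|<k$ and $\mathcal P(1_{S_0})\le\tau|S_0|$; the empty set qualifies. We claim that
$$
\mathcal P(1_S)\ge\tau|S|\qquad\text{whenever }S\cap S_0=\emptyset,\ |S|\le k.\tag{6}
$$
Otherwise $\mathcal P(1_{S_0\cup S})\le\tau|S_0\cup S|<\Phi(k)$. Single nodes are segments, so (5) forces $|S_0\cup S|<k$. This contradicts the choice of $S_0$.

It remains to pass from indicators to general vectors. Round each nonzero $|\gamma_u|$, $u\in S$, down to an integer power of 12, and set the other coordinates to zero. The resulting vector $\gamma'$ satisfies $\|\gamma_S\|_1\le12\|\gamma'\|_1$ and $\mathcal P(\gamma')\le\mathcal P(\gamma)$. For $l\in\mathbb Z$, let $N_l=\{u:\gamma'_u=12^{-l}\}$. For $j\ge1$, call a group $G$ *$(l,j)$-crowded* if
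$$
|G\cap N_{l+j}|\ge36^j|G\cap N_l|.
$$
Obtain $N_l'$ from $N_l$ by deleting every node that lies in an $(l,j)$-crowded group for some $j$. For fixed $(l,j)$, the maximal crowded groups are disjoint by (F1). Hence $|N_l\setminus N_l'|\le\sum_{j\ge1}36^{-j}|N_{l+j}|$, and
$$
\sum_l12^{-l}|N_l'|\ge\Big(1-\sum_{j\ge1}3^{-j}\Big)\|\gamma'\|_1=\tfrac12\|\gamma'\|_1 .
$$
Suppose a group $G$ meets $\bigcup_lN_l'$, and let $l$ be the least index with $G\cap N_l'\ne\emptyset$. Then $G$ is not $(l,j)$-crowded for any $j$, so
$$
\sum_{j\ge0}12^{-l-j}|G\cap N'_{l+j}|^{1/2}\le12^{-l}|G\cap N_l|^{1/2}\sum_{j\ge0}2^{-j}\le2\|\gamma'_G\|.
$$
Summing over $G$ and applying (6) to each $N_l'$ gives
$$
\tfrac12\tau\|\gamma'\|_1\le\sum_l12^{-l}\mathcal P(1_{N_l'})\le2\mathcal P(\gamma).
$$
Therefore $\|\gamma_S\|_1\le48\mathcal P(\gamma)/\tau$. ∎

**Lemma 3.** *Let $\gamma$ vanish on $S_0$, let $\mathcal Q$ be a family of disjoint segments, and let $b=(b_Q)_{Q\in\mathcal Q}$ be nonnegative. Then*
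$$
\sum_{Q\in\mathcal Q}b_Q\|\gamma_Q\|_1\le\big(98k\|b\|_\infty+\sqrt{2k}\,\|b\|\big)\frac{\mathcal P(\gamma)}{\Phi(k)}.
$$

*Proof.* We may assume $\gamma\ge0$ and $\mathcal P(\gamma)=\Phi(k)$. By (5), fewer than $k$ coordinates exceed one. By Lemma 2, they contribute at most $96k\|b\|_\infty$. Set them to zero.

Now move down each $Q$, cutting off a piece whenever the running sum exceeds one. Each piece is a segment with sum in $(1,2]$. By (5), there are fewer than $k$ pieces in all, so they contribute at most $2k\|b\|_\infty$.

Each $Q$ leaves at most one remainder, whose sum is at most one. Arrange the positive remainder sums as $t_1\ge t_2\ge\cdots$ and group them into consecutive blocks of $k$. The restriction of $\gamma$ to the $l$th complete block has penalty at least $t_{lk}\Phi(k)$. By (F1) and (F2), $\sum_lt_{lk}^2\le1$. Thus
$$
\sum_it_i^2\le k+k\sum_lt_{lk}^2\le2k,
$$
and the remainders contribute at most $\sqrt{2k}\,\|b\|$. ∎

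### A.2 The Noise

Let $\mu_j=n^{-1}\sum_iX_{ij}$ be the mean abundance of taxon $j$, and let $\mu_u=\sum_{j\in L(T_u)}\mu_j$. Jensen's inequality, applied to each row, gives
$$
n^{-1}\|X\beta\|^2\le\sum_j\mu_j\beta_j^2\qquad\text{for all }\beta.\tag{7}
$$
Let $\eta\in\mathbb R^p$ have independent $N(0,\mu_j)$ coordinates. For $\zeta\in\mathbb R^p$, write $\zeta(u)=\sum_{j\in L(T_u)}\zeta_j$, so that $\zeta^TA\gamma=\sum_{u\in T_{-r}}\zeta(u)\gamma_u$. Define the seminorms
$$
W_v(\zeta)=\max_{i\ge0}\Big\{\sum_{u\in\mathrm{Lev}_i(v)}\zeta(u)^2\Big\}^{1/2}.
$$

**Lemma 4.** *For every $v\in T$, $\ \mathbb EW_v(\eta)^4\le12\mu_v^2$.*

*Proof.* We use the classical reverse martingale for Brownian quadratic variation. Let $\pi_i$ be the partition of $L(T_v)$ into the sets $L(T_u)$, $u\in\mathrm{Lev}_i(v)$, and the remaining single leaves. Then $\pi_{i+1}$ refines $\pi_i$. Put $\eta_J=\sum_{j\in J}\eta_j$ and $Z_i=\sum_{J\in\pi_i}\eta_J^2$. Let $\mathcal F_i$ be generated by the variables $|\eta_J|$ with $J\in\pi_{i'}$, $i'\ge i$.

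Reversing all signs within one block of $\pi_{i+1}$ preserves the law of $\eta$ and the generators of $\mathcal F_{i+1}$. Hence $\mathbb E(\eta_J\eta_{J'}\mid\mathcal F_{i+1})=0$ for distinct $J,J'\in\pi_{i+1}$, and so $\mathbb E(Z_i\mid\mathcal F_{i+1})=Z_{i+1}$. Doob's inequality gives
$$
\mathbb EW_v(\eta)^4\le\mathbb E\max_iZ_i^2\le4\,\mathbb EZ_0^2=12\mu_v^2 .\qquad∎
$$

Define the dual ball
$$
\mathcal D_\lambda=\{z\in\mathbb R^n:\ |z^TXA\gamma|\le n\lambda\mathcal P(\gamma)\text{ for all }\gamma\}.
$$

**Lemma 5.** *For $1\le k\le m+1$, with probability at least $1-\delta$,*
$$
\mathrm{dist}(\varepsilon,\mathcal D_{\lambda_k})^2\le\sigma^2\{32k+4\log(1/\delta)\}.
$$

*Proof.* By concentration, it suffices to show that $\mathbb E\,\mathrm{dist}(\varepsilon,\mathcal D_{\lambda_k})\le4\sigma\sqrt k$. For $k=m+1$ this holds because $\mathcal D_0$ is a subspace of codimension at most $m$. Let $k\le m$, and take $S_0$ from Lemma 2.

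*Step 1: dividing the tree.* Let $U$ consist of the root, the nodes with $\mu_u>1/k$, the nodes of $S_0$, and all their ancestors. The nodes of $U$ with no child in $U$ have disjoint leaf sets. Fewer than $k$ of them have $\mu_u>1/k$, and fewer than $k$ lie in $S_0$. Climbing from each in turn, we write $U\setminus\{r\}$ as a union of at most $2k$ disjoint segments.

Let $\mathcal V$ be the set of nodes outside $U$ whose parent is in $U$. The subtrees $T_v$, $v\in\mathcal V$, partition $T\setminus U$. They satisfy $\mu_v\le1/k$ and $\sum_{v\in\mathcal V}\mu_v\le1$. Let $\mathcal E$ be the set of $\zeta\in\mathbb R^p$ such that
$$
\max_{u\in T}|\zeta(u)|\le\frac2{\sqrt k},\qquad
W_v(\zeta)^2\le\frac5k\ \ (v\in\mathcal V),\qquad
\sum_{v\in\mathcal V}W_v(\zeta)^2\le7.\tag{8}
$$
Each of the three conditions defines a closed symmetric convex set.

*Step 2: the probability of $\mathcal E$.* List the leaves in depth-first order, so that every $L(T_u)$ is an interval. Realize the $\eta_j$ as consecutive increments of a Brownian motion on $[0,1]$. Every $\eta(u)$ is then an increment. The first condition in (8) therefore has probability at least $\{8/(3\pi)\}e^{-\pi^2k/8}$.

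By Lemma 4, for $v\in\mathcal V$,
$$
\Pr\{W_v(\eta)^2>5/k\}\le12k^2\mu_v^2/25\le k\mu_v/2 .
$$
These events are independent, and $1-x/2\ge e^{-x}$ on $[0,1]$. So the second condition has probability at least $e^{-k}$. Since $\mathbb E\sum_vW_v(\eta)^2\le\sqrt{12}$, the third has probability at least $1/2$. By Royen's inequality,
$$
\Pr(\eta\in\mathcal E)\ge\frac4{3\pi}e^{-(1+\pi^2/8)k}\ge e^{-4k}.\tag{9}
$$

*Step 3: collapsing each subtree onto a path.* We show that if $\zeta\in\mathcal E$ and $\zeta(u)=0$ for $u\in S_0$, then
$$
|\zeta^TA\gamma|\le225\sqrt k\,\mathcal P(\gamma)/\Phi(k)\qquad\text{for all }\gamma.\tag{10}
$$
For $v\in\mathcal V$, choose a longest downward path $\Gamma_v=(v_0,v_1,\dots)$ starting at $v_0=v$. It meets every nonempty $\mathrm{Lev}_i(v)$. Define
$$
\bar\gamma_u=|\gamma_u|\quad\big(u\in U\setminus(S_0\cup\{r\})\big),\qquad
\bar\gamma_{v_i}=\|\gamma_{\mathrm{Lev}_i(v)}\|\quad(v\in\mathcal V),
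$$
and set all other coordinates of $\bar\gamma$ to zero.

We have $\mathcal P(\bar\gamma)\le\mathcal P(\gamma)$. This is immediate for *Node* $\ell_1$. For the other two penalties, let $G_u$ be the group of node $u$, taken to be empty for a leaf. If $u\in U$, then $G_u\cap T_v$ is empty, $\{v\}$ or $T_v$, so $\|\bar\gamma_{G_u}\|\le\|\gamma_{G_u}\|$. Among the nodes of $\mathrm{Lev}_i(v)$, only $v_i$ can contribute to $\mathcal P(\bar\gamma)$. Its contribution is
$$
\Big(\sum_{u\in\mathrm{Lev}_i(v)}\|\gamma_{G_u}\|^2\Big)^{1/2}\le\sum_{u\in\mathrm{Lev}_i(v)}\|\gamma_{G_u}\|.
$$

Applying the Cauchy–Schwarz inequality on each level of each $T_v$ gives
$$
|\zeta^TA\gamma|\le\frac2{\sqrt k}\|\bar\gamma_{U\setminus\{r\}}\|_1+\sum_{v\in\mathcal V}W_v(\zeta)\,\|\bar\gamma_{\Gamma_v}\|_1 .
$$
Now apply Lemma 3 to $\bar\gamma$, using the segments of Step 1 and the paths $\Gamma_v$. By (8), $\|b\|_\infty\le\sqrt{5/k}$ and $\|b\|^2\le8+7$. Since $98\sqrt5+\sqrt{30}<225$, this proves (10).

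*Step 4: from probability to distance.* Put $g=\varepsilon/\sigma$. Let $\Pi$ be the orthogonal projection onto the span of the columns of $XA$ indexed by $S_0$, and let
$$
\mathcal C=\{x\in\mathbb R^n:\ n^{-1/2}X^T(I-\Pi)x\in\mathcal E\}.
$$
By (7), the covariance of $n^{-1/2}X^T(I-\Pi)g$ is dominated by that of $\eta$. Anderson's inequality, (9) and concentration give
$$
e^{-4k}\le\Pr\{\mathrm{dist}(g,\mathcal C)=0\}\le\exp\big[-\{\mathbb E\,\mathrm{dist}(g,\mathcal C)\}^2/2\big].
$$
Hence $\mathbb E\,\mathrm{dist}(g,\mathcal C)\le\sqrt{8k}$. For $x\in\mathcal C$, the vector $\zeta=n^{-1/2}X^T(I-\Pi)x$ has $\zeta(u)=0$ on $S_0$. So (10) shows that $\sigma(I-\Pi)x\in\mathcal D_{\lambda_k}$. Therefore
$$
\mathbb E\,\mathrm{dist}(\varepsilon,\mathcal D_{\lambda_k})\le\sigma\{\mathbb E\|\Pi g\|+\mathbb E\,\mathrm{dist}(g,\mathcal C)\}\le\sigma(1+\sqrt8)\sqrt k\le4\sigma\sqrt k .\qquad∎
$$

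### A.3 Proof of Theorem 1

The optimality condition for (2) states that, for every $\gamma$,
$$
\langle y-X\hat\beta_\lambda,\ XA(\gamma-\hat\gamma)\rangle\le n\lambda\{\mathcal P(\gamma)-\mathcal P(\hat\gamma)\}.\tag{11}
$$
Let $\gamma^*$ attain $\|\beta^*\|_T$ and put $\Delta=X(\hat\beta_\lambda-\beta^*)$. For any $z\in\mathcal D_\lambda$, taking $\gamma=\gamma^*$ gives
$$
\|\Delta\|^2\le\langle\varepsilon,\Delta\rangle+n\lambda\{\mathcal P(\gamma^*)-\mathcal P(\hat\gamma)\}\le\|\varepsilon-z\|\,\|\Delta\|+2n\lambda\mathcal P(\gamma^*).
$$
It follows that
$$
\|\Delta\|^2\le4n\lambda\|\beta^*\|_T+\mathrm{dist}(\varepsilon,\mathcal D_\lambda)^2.\tag{12}
$$
The set $\mathcal D_\lambda$ grows with $\lambda$, so part (b) follows from Lemma 5.

For part (a), write $\eta_j=\sqrt{\mu_j}\,g_j$ with $g$ standard Gaussian. Nodes on one level have disjoint leaf sets, so $W_r(\eta)\le\|g\|$. Thus $W_r(\eta)$ is a 1-Lipschitz function of $g$. Its mean is at most $12^{1/4}<2$ by Lemma 4. Put $\zeta=X^T\varepsilon/(\sigma\sqrt n)$. Concentration, (7) and Anderson's inequality show that $W_r(\zeta)\le2+\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. By (F3), $|\zeta^TA\gamma|\le W_r(\zeta)\mathcal P(\gamma)$. On this event $\varepsilon\in\mathcal D_\lambda$, and (12) gives the result.

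Finally, (12) holds for any norm, and enlarging the norm enlarges $\mathcal D_\lambda$. ∎

### A.4 Proof of Theorem 2

*Upper bounds.* Let $\rho(x)=\min_{1\le k\le m+1}\{\lambda_kx+35\sigma^2k/n\}$ for $x\ge0$. This function is nonnegative, nondecreasing and concave, hence subadditive. Apply Lemma 5 with $\delta2^{-k}$ in place of $\delta$. With probability at least $1-\delta$, simultaneously for all $k$,
$$
\mathrm{dist}(\varepsilon,\mathcal D_{\lambda_k})^2\le\sigma^2\{35k+4\log(1/\delta)\}.
$$
Put $\Delta=X(\tilde\beta-\beta^*)$. For each $k$,
$$
\langle\varepsilon,\Delta\rangle\le n\lambda_k\{\mathcal P(\tilde\gamma)+\mathcal P(\gamma^*)\}+\mathrm{dist}(\varepsilon,\mathcal D_{\lambda_k})^2+\|\Delta\|^2/4 .
$$
Minimizing over $k$ and using subadditivity, we get
$$
\langle\varepsilon,\Delta\rangle\le n\rho(\mathcal P(\tilde\gamma))+n\rho(\mathcal P(\gamma^*))+4\sigma^2\log(1/\delta)+\|\Delta\|^2/4 .
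$$
The definition (3) gives $\|\Delta\|^2/2\le\langle\varepsilon,\Delta\rangle+n\rho(\mathcal P(\gamma^*))-n\rho(\mathcal P(\tilde\gamma))$. Hence
$$
\mathrm{PE}(\tilde\beta)\le8\rho(\|\beta^*\|_T)+16\sigma^2\log(1/\delta)/n .
$$
For $k=K(V)+1$ we have $\lambda_kV\le225\sigma^2k/n$, so $\rho(V)\le260\sigma^2\{K(V)+1\}/n$. This proves (a). By Lemma 1, $\Phi(1)=1$, so $K(V)\ge1$ when $V\ge\sigma/\sqrt n$. Integrating the tail proves the upper bound in (b).

*Lower bound.* We embed a hypercube and use Assouad's argument. Let $k=K(V)$. By (F1), there are disjoint segments $Q_1,\dots,Q_k$ and a vector $\gamma\ge0$ with $\|\gamma_{Q_j}\|_1=1$ and $\mathcal P(\gamma)\le\Phi(k)$.

Order the children of every node, and let $u_j$ be the lowest node of $Q_j$. If $u_j$ is a leaf, put $\ell_j=u_j$ and $E_j=\emptyset$. Otherwise, let $E_j$ be the path that starts at the second child of $u_j$ and follows first children down to a leaf $\ell_j$. The paths $E_j$ are disjoint, because climbing from any node of $E_j$ through first children recovers its starting node.

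Draw an arrow $j\to i$ if $E_j$ meets $Q_i$. In that case $i\ne j$, and $E_j$ contains the top node of $Q_i$ because $u_j\notin Q_i$. Each index thus receives at most one arrow, and arrows lead to segments with deeper top nodes. The graph is therefore a forest. Two-coloring it yields a set $J$ of $\lceil k/2\rceil$ indices with no arrows between them.

Given $\omega\in\{-1,1\}^J$, we construct $\gamma^\omega=\sum_{j\in J}c_j\gamma_{Q_j}$. Let $f(u)$ be the sum of $\gamma^\omega$ over $u$ and its ancestors, with $f(r)=0$. Treat the segments in order of the depth of their top nodes, and set
$$
c_j=\omega_j-f(\text{parent of the top node of }Q_j).
$$
Along $Q_j$, the function $f$ moves monotonically from its previous value to $\omega_j$. By induction $|f|\le1$, so $|c_j|\le2$ and $\mathcal P(\gamma^\omega)\le2\Phi(k)$. Since $E_j$ avoids the selected segments, $(A\gamma^\omega)_{\ell_j}=\omega_j$ for $j\in J$. In particular, these leaves are distinct.

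Put $a=\sigma\sqrt{k/n}/2$ and $\beta^\omega=aA\gamma^\omega$. Then $\|\beta^\omega\|_T\le V$. Let the rows of $X$ be the unit vectors at the leaves $\ell_j$, $j\in J$, with multiplicities $n_j$ as equal as possible. Since $k\le n$, we have $n_j\le4n/k$, so $a\sqrt{n_j}\le\sigma$.

Under the uniform prior on $\omega$, the groups of observations form independent two-point problems. Any estimator misses the sign $\omega_j$ with probability at least $\Pr\{N(0,1)>1\}>0.158$. It then has squared error at least $a^2$ on $n_j$ rows. The Bayes risk is thus at least $0.158a^2\ge\sigma^2k/(26n)$. ∎

### A.5 Proof of Lemma 1

The value for *Node* $\ell_1$ is immediate, and it bounds the value for *Child* $\ell_2$ from above. A segment has at most one node on each level, so (F3) gives $\mathcal P(\gamma_Q)\ge\|\gamma_Q\|_1$. Then (F2) gives $\Phi(k)\ge\sqrt k$, and (F3) gives $\Phi(k)\ge k/\sqrt d$. The first $k$ nodes of $T_{-r}$ in breadth-first order meet at most $k$ descendant groups. Their indicator shows that $\Phi(k)\le k^{3/2}$.

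On a complete $d$-ary tree it suffices to bound *Descendant* $\ell_2$ from above. If $k\le d$, the indicator of $k$ children of the root has penalty $\sqrt k$. If $k>d$, let $U$ be the first $q=\lceil k/d\rceil$ nodes of $T$ in breadth-first order. The indicator of all their children has penalty
$$
\sqrt d\sum_{u\in U}|U\cap T_u|^{1/2}.
$$
Let $j$ be the largest depth in $U$, so that $d^{j-1}\le q$. Depths $j$ and $j-1$ each contribute at most $q$ to the sum. For $i\ge1$, depth $j-1-i$ contributes at most $d^{j-1-i}(2d^{i+1})^{1/2}\le\sqrt2\,q\,d^{(1-i)/2}$. The sum is therefore at most $7q$, and $\Phi(k)\le14k/\sqrt d$.

For the caterpillar we use an inequality of Copson–Stechkin type. For nonnegative sequences $w$ and $g$,
$$
\sum_{j\ge1}\frac{g_j}{j}\sum_{i\le j}w_i\sqrt i\ \le\ \sqrt2\sum_{i\ge1}w_i\Big(\sum_{j\ge i}g_j^2\Big)^{1/2}.\tag{13}
$$
To see this, exchange the sums on the left and apply the Cauchy–Schwarz inequality with $\sum_{j\ge i}j^{-2}\le2/i$. Take $w_i=1$ and $g_j=\|\gamma_{\mathrm{Lev}_j(r)}\|$. Since $\sum_{i\le j}\sqrt i\ge2j^{3/2}/3$ and each level has two nodes, *Descendant* $\ell_2$ on a caterpillar satisfies
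$$
\sum_u\sqrt{\mathrm{depth}(u)}\,|\gamma_u|\le3\mathcal P(\gamma).\tag{14}
$$
Among $k$ disjoint segments, at least $k/2$ lie entirely at depths greater than $k/4$. So $\Phi(k)\ge k^{3/2}/12$. ∎

### A.6 Proofs of Corollaries 1 and 2

For $u\in B^*$, let $\gamma^\circ_u$ be the common value of $\beta^*$ on $L(T_u)$, and let $\gamma^\circ$ vanish elsewhere. Then $A\gamma^\circ=\beta^*$. As in Li, Li and Chen (2020), $\mathcal P(\gamma^\circ)\le Ms$ for *Node* $\ell_1$ and *Child* $\ell_2$.

Let $s_u=|B^*\cap\mathrm{Descendant}(u)|$. By Assumption 3, fewer than $s$ nodes have $s_u>0$. Each node of $B^*$ therefore has at most $\min(h,s)$ ancestors, and $\sum_us_u\le s\min(h,s)$. For *Descendant* $\ell_2$,
$$
\mathcal P(\gamma^\circ)\le M\sum_u\sqrt{s_u}\le Ms\sqrt{\min(h,s)}.
$$
By Lemma 1, $\sigma^2K(V)/n$ is at most $(\sigma^2V/n)^{2/3}$ for *Node* $\ell_1$ and at most $R_d(V)$ for the group penalties. Corollary 1 now follows from Theorem 2(a).

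For Corollary 2, apply (13) on each heavy path $u_1,u_2,\dots$, with $w_i=i^{-1/2}$ and $g_j=\|\gamma_{\mathrm{Child}(u_j)}\|$. This shows that $\mathcal P_w$ dominates *Child* $\ell_2$, so Theorem 1(a) applies to it.

For a heavy path $H$, let $n_H$ count its nodes with $s_u>0$; these form an initial portion of $H$. Let $s_H$ be the value of $s_u$ at its top. Then $\sum_Hn_H\le s$. The top of a heavy path, unless it is the root, has at most half as many leaves as its parent. Hence $\sum_Hs_H\le s\log_2(2p)$, and
$$
\mathcal P_w(\gamma^\circ)\le M\sum_H\sqrt{8n_Hs_H}\le Ms\sqrt{8\log_2(2p)} .\qquad∎
$$

### A.7 Proof of Theorem 3

The tree has two branches. One overfits when $\lambda$ is small, and the other is overshrunk when $\lambda$ is large. Opposing these two effects is a familiar device; see Zhang, Wainwright and Jordan (2017) and Bellec (2018).

*The tree and the coefficient.* Put $V=Ms^{3/2}$. Let $k$ be the largest power of two not exceeding $nt/(2\sigma^2)$, and let $D$ be the largest power of two not exceeding $\min(d,k)$. For large $C$, we have $2\le D\le k\le n/2$. Since $k\le nR_d(V)/\sigma^2$,
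$$
V\sqrt n/\sigma\ge\max\{k,\ k^{3/2}/\sqrt d\}\ge k^{3/2}/\sqrt{2D}.\tag{15}
$$

The root has two children. The first is the root of a caterpillar $T'$ with $s-1$ leaves. For $1\le i\le s-2$, let $\ell_i$ be a leaf at depth $i$ in $T'$, and let $v_i$ be its sibling. The second child is the root of a tree $T''$ with $k$ leaves. It is obtained from a complete binary tree with $k/D$ leaves, possibly a single node, by giving each of those leaves $D$ children.

Set $\beta^*_{\ell_i}=(-1)^iM$ and all other coefficients to zero. The leaves of $T'$ and the root of $T''$ form an aggregating set of size $s$.

*The design.* For each leaf of $T''$, take $n_0=\lfloor n/(2k)\rfloor\ge n/(4k)$ rows equal to its unit vector. Split the remaining rows into two groups of at least $n/5$ rows each, equal to $x^+$ and $x^-$. To define these, put
$$
q=\lfloor(s-2)/4\rfloor\ge s/9,\qquad a=\sigma\sqrt{k/(4000n)},\qquad\alpha=a/M\le1 .
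$$
For $q<j\le2q$, the composition $x^\pm$ places mass $(1\pm\alpha)/(2q)$ on $\ell_{2j}$ and mass $(1\mp\alpha)/(2q)$ on $\ell_{2j-1}$. Then $\langle x^\pm,\beta^*\rangle=\pm a$ and
$$
\langle x^+-x^-,\beta\rangle=\alpha\Lambda(\beta),\qquad
\Lambda(\beta)=\frac1q\sum_{j=q+1}^{2q}(\beta_{\ell_{2j}}-\beta_{\ell_{2j-1}}).
$$

*The event.* For each leaf $j$ of $T''$, let $g_j$ be the sum of the errors on its rows, divided by $\sigma\sqrt{n_0}$. Let $\Pi$ be the orthogonal projection onto the span of the indicators of the two remaining groups of rows. By the inequalities of Chebyshev and Markov, the event
$$
\sum_j|g_j|\ge k/2,\qquad\|\Pi\varepsilon\|^2\le na^2
$$
has probability $1-O(1/k)$. We work on this event. Put $\Delta=X(\hat\beta_\lambda-\beta^*)$ and $\bar\lambda=\sigma\sqrt{n_0D}/(20n)$. By (15),
$$
\bar\lambda V\ge\sigma^2k/(57n).\tag{16}
$$

*Case 1: $\lambda\le\bar\lambda$.* Let $\gamma$ equal $\mathrm{sign}(g_j)$ on the leaves of $T''$ and zero elsewhere. Then
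$$
\mathcal P(\gamma)\le\sqrt k+\sum_{i=0}^{\log_2(k/D)}\sqrt{2^ik}\le5k/\sqrt D .
$$
Applying (11) at $\hat\gamma+\gamma$ gives $\langle\varepsilon-\Delta,XA\gamma\rangle\le\sigma\sqrt{n_0}\,k/4$. On the other hand, $\langle\varepsilon,XA\gamma\rangle\ge\sigma\sqrt{n_0}\,k/2$ and $\|XA\gamma\|\le\sqrt{n_0k}$. Hence $\|\Delta\|^2\ge\sigma^2k/16$.

*Case 2: $\lambda>\bar\lambda$.* Let $\mathcal P'$ be the part of the penalty contributed by the internal nodes of $T'$. Removing $\hat\gamma_{T'}$ from $\hat\gamma$ lowers the penalty by at least $\mathcal P'(\hat\gamma)$. The vector $\theta=XA\hat\gamma_{T'}$ equals $X\hat\beta_\lambda$ on the rows $x^\pm$ and vanishes on the others, so $\theta=\Pi\theta$. Applying (11) at $\hat\gamma-\hat\gamma_{T'}$ gives
$$
n\lambda\mathcal P'(\hat\gamma)\le\langle\Pi y,\theta\rangle-\|\theta\|^2\le\|\Pi y\|^2/4\le na^2 .
$$
By (16), $\mathcal P'(\hat\gamma)\le57V/4000$.

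The $j$th difference in $\Lambda(\hat\beta_\lambda)$ equals $\hat\gamma_{v_{2j-1}}+\hat\gamma_{\ell_{2j}}-\hat\gamma_{\ell_{2j-1}}$. These nodes are distinct for distinct $j$, and their depth in $T'$ exceeds $2q$. So (14) gives
$$
|\Lambda(\hat\beta_\lambda)|\le\frac{3\mathcal P'(\hat\gamma)}{q\sqrt{2q}}\le\frac{58\,\mathcal P'(\hat\gamma)}{s^{3/2}}\le M .
$$
The fitted values at $x^+$ and $x^-$ thus differ by at most $a$, whereas the true means differ by $2a$. Hence $\|\Delta\|^2\ge(n/5)(a^2/2)=\sigma^2k/40000$.

Since $k>nt/(4\sigma^2)$, both cases give $\mathrm{PE}(\hat\beta_\lambda)\ge ct$. The event does not depend on $\lambda$ and has the stated probability. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

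Bellec, P. C. and A. B. Tsybakov (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Bien, J., X. Yan, L. Simpson and C. L. Müller (2021). Tree-aggregated predictive modeling of microbiome data. *Scientific Reports* 11, 14505.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chen, J., R. H. Aseltine, F. Wang and K. Chen (2024). Tree-guided rare feature selection and logic aggregation with electronic health records data. *J. Amer. Statist. Assoc.* arXiv:2206.09107.

Chung, K. L. (1948). On the maximum partial sums of sequences of independent random variables. *Trans. Amer. Math. Soc.* 64, 205–233.

Corillon, M., S. Smeekes and I. Wilms (2026). Sparse tree-based aggregation for time series regressions. arXiv:2606.03665.

Dalalyan, A. S., M. Hebiri and J. Lederer (2017). On the prediction performance of the Lasso. *Bernoulli* 23, 552–581.

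Li, G., Y. Li and K. Chen (2020). It's all relative: New regression paradigm for microbiome compositional data. arXiv:2011.05951.

Li, Z. and T. Wang (2026). Tree-aggregated compositional regression under measurement error. arXiv:2605.15469.

Lifshits, M. and W. Linde (2010). Compactness properties of weighted summation operators on trees. arXiv:1006.3867.

Madrid Padilla, O. H., J. G. Scott, J. Sharpnack and R. J. Tibshirani (2016). The DFS fused lasso: Linear-time denoising over general graphs. arXiv:1608.03384.

Mammen, E. and S. van de Geer (1997). Locally adaptive regression splines. *Ann. Statist.* 25, 387–413.

Massart, P. and C. Meynet (2011). The Lasso as an $\ell_1$-ball model selection procedure. *Electron. J. Stat.* 5, 669–687.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 139–145.

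Sleator, D. D. and R. E. Tarjan (1983). A data structure for dynamic trees. *J. Comput. System Sci.* 26, 362–391.

van de Geer, S. and J. Lederer (2011). The Lasso, correlated design, and improved oracle inequalities. arXiv:1107.0189.

Wang, S. (2026). The minimax rate of denoising flows on trees. arXiv:2609.14091.

Xu, M. and G. Hu (2026). Learning collapsed patterns in compositional data: A Bayesian heterogeneous relative-shift approach. arXiv:2606.07373.

Yan, X. and J. Bien (2021). Rare feature selection in high dimensions. *J. Amer. Statist. Assoc.* 116, 887–900.

Zhang, Y., M. J. Wainwright and M. I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11, 752–799.
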